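# Tight Size–Accuracy Trade-offs for Linear Formulations of Resource Allocation in Decision Trees

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how far linear programming can strengthen the constraints that tie resource allocations to selected alternatives in the decision tree risk model of Sherali, Dalkiran, and Glickman. We consider fixed event probabilities, linear losses, and no side constraints. A formulation may use any auxiliary variables, but may not depend on the objective data. Suppose that each policy has at most $\sigma$ final outcomes and that there are at most $\nu$ nodes and resources in total, where $\sigma$ is large and $\nu$ exceeds a fixed power of $\sigma$. Let $\rho_0=1$ and $\rho_H=1-e^{-\rho_{H-1}}$. For every fixed $\alpha$ with $1/\rho_{H-1}\le\alpha<1/\rho_H$, we prove that the worst-case number of inequalities needed to estimate the attainable risk reduction within a factor $\alpha$ is $\nu^{\Theta(\sigma^{1/H})}$. The price of accuracy is therefore a step function, with jumps at approximately $1.582$, $2.134$, $2.673$, and so on. The lower bound uses no complexity assumption. For Bernoulli events, we also give the exact worst-case gaps of the original linking inequalities and of a compact strengthening.

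*Subject classifications:* Programming: integer, extended formulations. Decision analysis: risk.

## 1 Introduction

This paper concerns the allocation of resources in a *decision tree*. Chance selects the outgoing arc at an *event node*, a planner selects it at a *decision node*, and each leaf carries a loss that can be reduced by assigning resources to it in advance. Sherali, Dalkiran, and Glickman (2008), henceforth SDG, formulate this as Problem DTO and solve it by branch-and-bound. Two polyhedral results support their bounds. Their Proposition 4 describes the convex hull of the decision variables, and their Proposition 10 adds inequalities that withhold resources from branches that are not selected. We ask how well any linear system can describe the decisions and the resources together.

A small example shows the difficulty. A valve either works or fails, and in each case the planner chooses between two responses. There are four resources, one for each pair consisting of a response to success and a response to failure. Each resource is useful only for the two responses in its pair. Any plan can then use three resources. A relaxation that selects every response to the extent of one half can split each resource in two and use all four. In a deeper tree, this error compounds.

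Define
$$\rho_0=1,\qquad \rho_H=1-e^{-\rho_{H-1}},\qquad \alpha_H=1/\rho_H .$$
The numbers $\alpha_H$ increase to infinity. Our main result, Proposition 9, shows that they are exactly the thresholds at which the cost of limiting the error to a factor $\alpha$ changes. Table 1 lists the first steps. In particular, an error of 58% requires an exponent of the same order as enumerating all policies, whereas an error of 59% requires only its square root.

**Table 1:** Worst-case size of objective-independent formulations, for fixed $\alpha$, $\sigma\ge C$, and $\nu\ge\sigma^C$, where $C$ depends on $\alpha$.

| Permitted factor | Number of inequalities |
|---|---|
| $1\le\alpha<\alpha_1\approx1.582$ | $\nu^{\Theta(\sigma)}$ |
| $\alpha_1\le\alpha<\alpha_2\approx2.134$ | $\nu^{\Theta(\sigma^{1/2})}$ |
| $\alpha_2\le\alpha<\alpha_3\approx2.673$ | $\nu^{\Theta(\sigma^{1/3})}$ |
| $\alpha_3\le\alpha<\alpha_4\approx3.204$ | $\nu^{\Theta(\sigma^{1/4})}$ |

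The closest earlier work concerns covering problems. Feige (1998) establishes the threshold $1-1/e$ for maximum coverage, and we use his device of coloring answers at random. Manurangsi (2020) shows, under the Gap Exponential Time Hypothesis, that passing this threshold with $k$ sets requires a running-time exponent linear in $k$. This is a conditional counterpart of the first row of Table 1. The map $\rho\mapsto1-e^{-\rho}$ appears in the greedy analysis of Hochbaum and Pathria (1998). For group Steiner trees, Garg et al. (2000) introduce the flow constraints and rounding that we adapt in Section 2. Halperin et al. (2007) obtain integrality gaps from branching processes, and Halperin and Krauthgamer (2003) obtain hardness by nesting covering instances. We use both ideas. Grandoni et al. (2019) trade tree height against size, with a conditional lower bound that matches their ratio up to a constant factor. A recent preprint (arXiv:2612.22610) includes unconditional size bounds for approximate formulations of Steiner problems on graphs.

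Our upper bound parallels depth reduction for arithmetic circuits (Tavenas (2015)). Our lower bound is set in the framework of Yannakakis (1991) and Braun et al. (2015), and its one substantial external ingredient is the lifting theorem of Kothari et al. (2017). The contribution is that the two bounds meet at every fixed $\alpha$, with no loss in the thresholds and only a constant factor in the exponent. We are not aware of an earlier result of this kind for decision trees.

Section 2 sets up the model and analyzes two compact relaxations. Section 3 constructs formulations that attain the thresholds. Section 4 proves the matching lower bounds and applies them to the relaxation of SDG. Section 5 gives a summary and some open questions.

## 2 Model Formulation and Two Compact Relaxations

We use the following notation.

- $T$: a rooted tree whose non-leaf nodes are event nodes or decision nodes. It is *Bernoulli* if every event node has exactly two children.
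- $\tau$ and $\tau(v)$: the leaves of $T$ and of the subtree rooted at $v$.
- *Policy*: a set $S$ of nodes obtained by starting at the root and taking all children of each event node reached, and one child of each decision node reached.
- $\sigma(v)$: the largest number of leaves in a policy of the subtree at $v$. For the root, we write $\sigma(T)$.
- $\phi_v$: the indicator that $v$ belongs to the policy (written $\phi_{d(v)}$ in SDG).
- $r_{jn}$: the fraction of resource $n\in\{1,\dots,N\}$ assigned to leaf $j$.

Let $\Lambda$ consist of the vectors $\phi\ge0$ that equal one at the root and satisfy $\phi_u=\phi_v$ for each child $u$ of an event node $v$, and $\sum_u\phi_u=\phi_v$ over the children of each decision node $v$. The decision, availability, and linking constraints of SDG give
$$R_0=\Big\{(\phi,r):\ \phi\in\Lambda,\quad 0\le r_{jn}\le\phi_j\ \ \forall j,n,\quad \sum_{j\in\tau}r_{jn}\le1\ \ \forall n\Big\}.\tag{1}$$
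We study the set $X=X(T)$ of points in $R_0$ having binary $\phi$.

Let $\pi_j$ be the product of the event probabilities on the path to $j$, and let the loss at $j$ be $l_j=b_{j0}-\sum_nb_{jn}r_{jn}$. Since $r_{jn}\phi_j=r_{jn}$ on $X$, the risk is
$$\sum_j\pi_jl_j\phi_j=\sum_j\pi_jb_{j0}\phi_j-w\cdot r,\qquad\text{where } w_{jn}=\pi_jb_{jn}\ge0.\tag{2}$$
We call $w\cdot r$ the *risk reduction*. Fixed decision costs add another linear term in $\phi$.

### 2.1 Formulations and Their Accuracy

A *formulation* is a system of linear equations and inequalities, possibly with auxiliary variables, whose projection $R$ onto $(\phi,r)$ contains $X$. Its *size* is the number of inequalities. It is *$\alpha$-accurate* if
$$(\phi,r/\alpha)\in\operatorname{conv}X\qquad\forall(\phi,r)\in R.\tag{3}$$
Thus every relaxed solution is matched by a randomized plan that has the same expected fixed cost and unmitigated risk, and delivers a fraction $1/\alpha$ of the promised reduction. Property (3) persists when $\alpha$ increases, and it implies
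$$\max_R\,w\cdot r\le\alpha\max_X\,w\cdot r\qquad\forall w\ge0.\tag{4}$$
Our upper bounds establish (3), while our lower bounds refute even (4).

**Remark 1.** A formulation may depend arbitrarily on $T$ and $N$, but not on the objective, just as in Propositions 4 and 10 of SDG. Some such restriction is necessary, since one objective-dependent inequality closes any gap. Range reduction and branching are therefore outside our scope. The set $X$ also omits the budget, imposed loss bounds, side constraints, and event-related resources of Problem DTO. Our hard instances need none of these, and our upper bounds concern $X$ alone. $\square$

### 2.2 Subtree Inequalities

Let $R_1\subseteq R_0$ be defined by $\phi\in\Lambda$, $r\ge0$, and
$$\sum_{j\in\tau(v)}r_{jn}\le\phi_v\qquad\text{for all nodes } v\text{ and resources } n.\tag{5}$$
These inequalities hold on $X$, because the left-hand side is at most one and vanishes when $\phi_v=0$.

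Given $(\phi,r)\in R_1$, discard the nodes having $\phi_v=0$. Draw a policy $S$ by letting each decision node $v$ independently choose its child $u$ with probability $\phi_u/\phi_v$. Then $\Pr(v\in S)=\phi_v$. For a resource $n$ and a set $J\subseteq\tau$, put
$$f_v=\frac1{\phi_v}\sum_{j\in J\cap\tau(v)}r_{jn}\in[0,1],\qquad P_v=\Pr\big(S\cap J\cap\tau(v)\ne\varnothing\mid v\in S\big).$$
For $0<\rho\le1$, call $v$ *$\rho$-good* if $P_v\ge\rho f_v$ for all $n$ and $J$.

**Proposition 1.**

(a) A leaf is 1-good, as is an event node whose children are all leaves.

(b) A decision node whose children are $\rho$-good is $\rho$-good.

(c) An event node with $m$ children, all $\rho$-good, is $[1-(1-\rho/m)^m]$-good, and hence $(1-e^{-\rho})$-good.

(d) If the root is $\rho$-good, then $(\phi,\rho r)\in\operatorname{conv}X$.

**Proof.** In (a), $f_v>0$ forces $P_v=1$. In (b), $P_v$ and $f_v$ are the same convex combination of their values at the children. In (c), we have $f_v=\sum_uf_u$, so independence and the arithmetic-geometric mean inequality give
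$$P_v\ge1-\prod_u(1-\rho f_u)\ge1-(1-\rho f_v/m)^m.$$
The last expression is concave in $f_v\in[0,1]$ and vanishes at zero, so it is at least $f_v$ times its value at one.

For (d), take any linear function $\lambda\cdot\phi+w\cdot r$, with coefficients of either sign. Complete $S$ to a point of $X$ by placing each resource $n$ on a leaf of $S$ that maximizes $w_{jn}$, provided that this maximum is positive. The expected value of the function is
$$\lambda\cdot\phi+\sum_n\int_0^\infty\Pr\big(S\text{ meets }\{j:w_{jn}>\theta\}\big)\,d\theta\ \ge\ \lambda\cdot\phi+\rho\sum_{j,n}\max\{w_{jn},0\}\,r_{jn}.$$
Hence no hyperplane strictly separates $(\phi,\rho r)$ from the polytope $\operatorname{conv}X$. $\square$

**Proposition 2.** Let $\beta_0=1$ and $\beta_h=\beta_{h-1}-\beta_{h-1}^2/4$. On Bernoulli trees with at most $h$ event nodes per path, $R_0$ is $2^h$-accurate and $R_1$ is $(1/\beta_h)$-accurate. Neither factor can be lowered for this class, even in (4).

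**Proof.** Given a point of $R_0$, draw $S$ as above and assign $r_{jn}/(2^h\phi_j)\le2^{-h}$ to each leaf $j\in S$. Since $S$ has at most $2^h$ leaves, this is a point of $X$, and its mean is $(\phi,r/2^h)$. For tightness, let the root choose among $N=2^h$ complete Bernoulli event trees of depth $h$. Set $\phi_v=2^{-h}$ below the root. Set $w_{jn}=1$ and $r_{jn}=2^{-h}$ for the leaves $j$ of the $n$th subtree, and zero elsewhere. Then $w\cdot r=2^h$, while the maximum over $X$ is one.

The bound for $R_1$ follows from Proposition 1 with $m=2$. For tightness, take $h$ nested stages, each consisting of an event whose two children are binary decisions. Introduce one resource $n$ for each policy $S_n$. Set $w_{jn}=1/N$ and $r_{jn}=2^{-h}$ on the leaves of $S_n$, and zero elsewhere. Let $\phi$ split equally at each decision. Every node has at least as many events as decisions strictly above it, so (5) holds, and $w\cdot r=1$. A policy $S$ earns the probability that a uniformly random policy shares a leaf with it. This probability obeys the recursion $\beta\mapsto1-(1-\beta/2)^2$, and so equals $\beta_h$. $\square$

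Since $1/\beta_{h+1}-1/\beta_h=1/(4-\beta_h)$, the inequalities (5) lower the worst-case factor from $2^h$ to asymptotically $h/4$. For $h=6$, it falls from $64$ to about $2.78$.

## 3 Formulations That Attain the Thresholds

To obtain a factor that is independent of the depth, we apply (5) to a larger but shallower tree having the same policies.

**Proposition 3.** Let $T$ have at most $\nu$ nodes, and let $\sigma(T)\le Bk$ for positive integers $B$ and $k$. Then the policies can be divided into at most $\nu^B$ classes with the following property. Each class has node-disjoint trees $F_1,\dots,F_m$ contained in $T$, with $\sigma(F_i)\le k$, such that the leaf sets of its policies are exactly the unions of the leaf sets of one policy from each $F_i$.

**Proof.** Call $v$ *heavy* if $\sigma(v)>k$, and *light* otherwise. Leaves are light, and so are the descendants of light nodes. If the root is light, use one class with $F_1=T$.

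Otherwise, classify each policy $S$ by its set $U$ of heavy nodes. This set is determined by its *lowest* members, meaning those with no child in $U$. Below each lowest member, we can replace the part of $S$ by a subpolicy having more than $k$ leaves. The result is still a policy, so there are fewer than $B$ lowest members. Hence there are at most $\nu^B$ classes.

Given $U$, take one tree $F_i$ for each light child of an event node in $U$, namely its whole subtree. Take one more for each lowest decision node in $U$, namely that node together with the subtrees of its light children. The choices at all other decision nodes of $U$ are fixed by $U$. A policy therefore has heavy set $U$ exactly when it consists of $U$ and an arbitrary policy in each $F_i$. $\square$

**Proposition 4.** Suppose that $\sigma(T)\le\sigma$ and that there are at most $\nu$ nodes and resources in total. For $H\ge1$ and $B=\lceil\sigma^{1/H}\rceil$, there is an $\alpha_{H-1}$-accurate formulation of size at most $3\nu^{(B+2)H+1}$.

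**Proof.** For a tree $F$ with at most $\nu$ nodes and $\sigma(F)\le B^h$, define a tree $F^{[h]}$ whose root is a decision node as follows.

- If $h=1$, the root has one child for each of the at most $\nu^B$ policies of $F$. This child is an event node whose children are copies of the leaves of that policy.
- If $h>1$, apply Proposition 3 with $k=B^{h-1}$. The root has one child for each class. This child is an event node with subtrees $F_1^{[h-1]},\dots,F_m^{[h-1]}$.

Let $M_h$ be the largest possible number of nodes in $F^{[h]}$, with $M_0=1$. Since $\nu\ge2$,
$$M_h\le1+\nu^B(1+\nu M_{h-1})\le\nu^{B+2}M_{h-1}.$$
By induction, a policy of $T^{[H]}$ contains at most one copy of each leaf of $T$, and the sets of leaves so represented are exactly the leaf sets of the policies of $T$.

Map the variables of $T^{[H]}$ to those of $T$ by summing $\phi_j$ and $r_{jn}$ over the copies of each leaf $j$. Extend $\phi$ upward by taking the sum over the children at decision nodes, and the value at the first child at event nodes. This linear map sends $X(T^{[H]})$ onto $X(T)$.

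For every point of $R_1(T^{[H]})$, Proposition 1 shows that the lowest layer of events is 1-good, and that each of the other $H-1$ layers replaces $\rho$ by $1-e^{-\rho}$. The root is thus $\rho_{H-1}$-good, and the image of $R_1(T^{[H]})$ is $\alpha_{H-1}$-accurate. The system has at most $3NM_H$ inequalities. $\square$

## 4 Lower Bounds for All Linear Formulations

We first construct equations that are locally consistent but far from solvable. They yield a matrix of large nonnegative rank, which we then embed in a tree of $H$ stages.

### 4.1 A Locally Consistent System of Tests

Fix a power of two $d\ge2$ and a number $0<\eta\le1/2$. Put $t=4d$ and $\Delta=\lceil2td/\eta\rceil$. Let $\mathbb F$ be a field whose order $q$ is a power of two exceeding both $\Delta$ and $4^{1/\eta}d^4$. We use the following terms.

- There are $dm$ *blocks*, divided into $d$ *parts* of $m$ blocks each.
- An *assignment* $z$ gives each block $i$ a polynomial $z_i$ over $\mathbb F$ of degree less than $t$.
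- A *test* $\kappa$ specifies a point $\lambda_\kappa\in\mathbb F$ and, for each part $\ell$, a block $\kappa(\ell)$ in that part and a shift $\zeta_{\kappa\ell}\in\mathbb F$.
- The *readings* of $\kappa$ are the $d$ values $z_{\kappa(\ell)}(\lambda_\kappa)+\zeta_{\kappa\ell}$. The test is *unanimous* if they are all equal, and *scattered* if they are pairwise distinct.

The next proof follows the expansion method of Grigoriev (2001), Schoenebeck (2008), and Tulsiani (2009).

**Proposition 5.** There is a $\gamma>0$, depending only on $d$ and $\eta$, such that for every $m$ some family of $\Delta m$ tests has the following properties.

(a) Every block lies in exactly $\Delta$ tests.

(b) Under every assignment, at least a fraction $1-\eta$ of the tests are scattered.

(c) Every set $W$ of at most $\gamma m$ blocks carries a distribution $\mathcal D_W$ on its assignments, under which each test contained in $W$ is unanimous. For $W'\subseteq W$, the marginal of $\mathcal D_W$ on $W'$ is $\mathcal D_{W'}$.

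**Proof.** Choose $\Delta$ distinct points of $\mathbb F$, and create $m$ tests for each point. Independently for each point and each part, match these $m$ tests to the $m$ blocks of the part uniformly at random. Then (a) holds, and the tests containing a given block use distinct points.

Put $\gamma=1/(3e^3d^5\Delta^2)$. We claim that the matchings can be chosen so that, for every set $U$ of $s$ blocks with $1\le s\le4\gamma m$,
$$\text{fewer than }2s\text{ tests have two or more blocks in }U.\tag{6}$$
A violation is specified by $U$, by $2s$ tests, and by two parts for each test. Its probability for a given $s$ is therefore at most
$$\binom{dm}{s}\binom{\Delta m}{2s}d^{4s}\Big(\frac sm\Big)^{4s}\le\Big(\frac{e^3d^5\Delta^2s}{4m}\Big)^s\le3^{-s}.$$
These bounds sum to less than one. Fix matchings that satisfy (6).

Next, choose the shifts independently and uniformly. For a fixed assignment, the tests fail to be scattered independently, each with probability at most $d^2/q$. Since $td\le\eta\Delta/2$, property (b) fails with probability at most
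$$q^{tdm}\,2^{\Delta m}(d^2/q)^{\eta\Delta m}\le\big(2d^{2\eta}q^{-\eta/2}\big)^{\Delta m}<1.$$
Fix shifts that satisfy (b).

For (c), consider multipliers $\mu=(\mu_{\kappa\ell})$ in $\mathbb F$ with $\sum_\ell\mu_{\kappa\ell}=0$ for every $\kappa$. Each defines an affine function of the polynomial coefficients,
$$A_\mu(z)=\sum_{\kappa,\ell}\mu_{\kappa\ell}\big[z_{\kappa(\ell)}(\lambda_\kappa)+\zeta_{\kappa\ell}\big].$$
Let $D(\mu)$ be the set of blocks that carry a nonzero multiplier, and let $V(\mu)\subseteq D(\mu)$ be the set of blocks on which $A_\mu$ depends. Evaluations at $t$ or fewer distinct points are linearly independent. Hence a block that carries between one and $t$ nonzero multipliers belongs to $V(\mu)$.

Suppose that $1\le s=|D(\mu)|\le4\gamma m$. A test with one nonzero multiplier has at least two, so by (6) there are fewer than $2ds$ nonzero multipliers. Fewer than $s/2$ blocks can then carry more than $t=4d$ of them. Consequently,
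$$|D(\mu)|\le4\gamma m\quad\Longrightarrow\quad|D(\mu)|\le2|V(\mu)|.\tag{7}$$

For $|W|\le\gamma m$, let
$$\mathcal M_W=\{\mu:\ |D(\mu)|\le2\gamma m,\ V(\mu)\subseteq W\}.$$
Applying (7) to the sum of two members shows that $\mathcal M_W$ is a vector space. Also by (7), none of its functions $A_\mu$ is a nonzero constant. Their common zeros on $W$ therefore form a nonempty affine space $Z_W$, and they are exactly the affine functions that vanish on $Z_W$.

Among these functions, those that depend only on $W'\subseteq W$ are the ones with $\mu\in\mathcal M_{W'}$. Hence $Z_W$ projects onto $Z_{W'}$, and the uniform distributions $\mathcal D_W$ on these spaces are consistent. Finally, if a test lies in $W$, then the difference of any two of its readings is one of the functions $A_\mu$ with $\mu\in\mathcal M_W$. $\square$

### 4.2 A Matrix of Large Nonnegative Rank

The *nonnegative rank*, $\operatorname{rank}_+$, of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $f:\{0,1\}^k\to\mathbb R_{\ge0}$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $D$ such that $f$ is a sum of nonnegative functions, each depending on at most $D$ bits.

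**Lifting Theorem** (Kothari et al. (2017), Theorem 1.7 of the arXiv version). *There are constants $c_0>0$ and $C_0\ge1$, and for each $L$ a function $g:\{0,1\}^L\times\{0,1\}^L\to\{0,1\}$, with the following property. If $f:\{0,1\}^k\to\mathbb R_{\ge0}$ has mean one and $L\ge C_0\log_2k$, then*
$$\operatorname{rank}_+\big[f\big(g(x_1,y_1),\dots,g(x_k,y_k)\big)\big]_{x,y}\ \ge\ 2^{\,c_0L\,(\deg_+(f+1/k)-8\deg f)}.$$

Encode each polynomial by $u=t\log_2q$ bits, so that an assignment has $k=udm$ bits. Let $Y=(\{0,1\}^L)^u$. For $x_i,y_i\in Y$, let $x_i\circ y_i$ be the polynomial whose bits are obtained by applying $g$ in each of the $u$ positions. For $x,y\in Y^{dm}$, this defines an assignment $x\circ y$. Let $a(z)$ be the fraction of the tests of Proposition 5 that are unanimous under $z$.

**Proposition 6.** Fix $0<\delta<1/2$. If $m$ is sufficiently large and $L\ge C_0\log_2k$, then
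$$\operatorname{rank}_+\big[1-\delta-a(x\circ y)\big]_{x,y}\ge2^{\,c_0L(\gamma m-8du)}.$$

**Proof.** By Proposition 5(b), $a\le\eta\le1/2$. Thus $1-\delta-a$ is positive and has mean at most one. Divide it by its mean to obtain $f$. Each test involves $du$ bits, so $\deg f\le du$.

Define a linear functional $\mathcal E$ on the span of the multilinear monomials that involve at most $\gamma m$ blocks. The value of each monomial is its expectation under $\mathcal D_W$, where $W$ is its set of blocks. By consistency, $\mathcal E$ agrees with expectation under $\mathcal D_W$ on every function of the blocks in $W$, whenever $|W|\le\gamma m$. In particular, $\mathcal E$ is nonnegative on nonnegative functions of at most $\gamma m$ bits, and $\mathcal E(a)=1$ once $\gamma m\ge d$.

For large $m$, we get $\mathcal E(f+1/k)\le-\delta+1/k<0$. Hence $\deg_+(f+1/k)>\gamma m$, and the Lifting Theorem gives the bound. $\square$

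### 4.3 The Tree and Its Resources

Let $m$ be a power of two. A *stage* is a complete Bernoulli event tree with $dm$ outcomes, one for each block. Each outcome is a decision node whose options are the elements of $Y$. The tree $T$ consists of $H$ nested stages, with a new stage attached to each option of the preceding one. Its leaves are the sequences $(i_1,y^1,\dots,i_H,y^H)$ of blocks and options, and $\sigma(T)=(dm)^H$.

The resources are defined as follows.

- A *card* consists of a test $\kappa$, elements $\hat x_1,\dots,\hat x_d\in Y$, and a coloring $\chi:\mathbb F\to\{1,\dots,d\}$.
- For an option $y'$ at block $\kappa(\ell)$, the card reads the value $(\hat x_\ell\circ y')(\lambda_\kappa)+\zeta_{\kappa\ell}$. It *opens* this option if the value has color $\ell$. It opens no options at other blocks.
- A *resource* attaches a card to every word of length $0,\dots,H-1$ over $\{1,\dots,d\}$. There is one resource for each way of doing so.
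- Let $\ell_h$ be the part containing $i_h$. A resource *serves* the leaf $(i_1,y^1,\dots,i_H,y^H)$ if, for each $h$, its card at the word $\ell_1\cdots\ell_{h-1}$ opens option $y^h$ at block $i_h$.

Each $x\in Y^{dm}$ now determines an objective. Draw a card by choosing $\kappa$ and $\chi$ independently and uniformly and setting $\hat x_\ell=x_{\kappa(\ell)}$. Draw a resource by choosing all its cards independently in this way. Let $w^x_{jn}$ be the probability of drawing resource $n$ if $n$ serves $j$, and zero otherwise. Finally, put
$$\bar\rho_0=1,\qquad\bar\rho_h=\min\big\{1,\ \eta+1-(1-\bar\rho_{h-1}/d)^d\big\}.\tag{8}$$

**Proposition 7.**

(a) For every $x$ and every leaf $j$, $\sum_nw^x_{jn}=(dm)^{-H}$.

(b) For every $x$, $\max_Xw^x\cdot r\le\bar\rho_H$.

(c) For every $y\in Y^{dm}$, there is a point $(\phi^y,r^y)\in X$ such that $w^x\cdot r^y=a(x\circ y)^H$ for all $x$.

**Proof.** (a) A random test contains a given block with probability $1/m$, and the value read has the required color with probability $1/d$. The $H$ cards consulted for a leaf are independent.

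(b) A policy earns at most the probability that a random resource serves one of its leaves. We show by induction that this probability is at most $\bar\rho_h$ for $h$ stages, the case $h=0$ being trivial.

Let $y\in Y^{dm}$ list the choices of the policy in the first stage, and condition on the test $\kappa$ of the first card. With probability at least $1-\eta$, this test is scattered under $x\circ y$. In that case, its $d$ readings receive independent colors, so the chosen options at its blocks are opened independently, each with probability $1/d$.

The cards at the words beginning with $\ell$ form a random resource for the $h-1$ stages below the option chosen at $\kappa(\ell)$. These $d$ resources are independent of one another and of the first card. Given a scattered test, no leaf of the policy is served with probability at least $(1-\bar\rho_{h-1}/d)^d$. This gives (8).

(c) Let $\phi^y$ select option $y_i$ at every copy of block $i$. Route each resource downward from the root, consulting the card at the word formed by the parts visited so far. If this card reads the same value $\xi$ for the selected options at all $d$ of its blocks, proceed through the selected option at block $\kappa(\chi(\xi))$, which the card opens. Otherwise, leave the resource unused. A resource that passes all $H$ stages is placed entirely on the leaf it reaches, and it serves that leaf.

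This allocation depends only on $y$ and on the cards of the resource. Under the distribution defined by $x$, each card consulted is independent of the earlier ones and is passed with probability $a(x\circ y)$. $\square$

### 4.4 The Size–Accuracy Trade-off

**Proposition 8.** Fix $H\ge1$ and $0<\epsilon<1/2$. There are constants $c,C>0$ such that, whenever $\sigma\ge C$ and $\nu\ge\sigma^C$, some Bernoulli instance with $\sigma(T)\le\sigma$ and at most $\nu$ nodes and resources has the following property. For every formulation $R$ of size less than $\nu^{c\sigma^{1/H}}$, there is an objective $w=w^x\ge0$ with
$$\sup_R\,w\cdot r>1-\epsilon\qquad\text{and}\qquad\max_X\,w\cdot r\le\rho_H+\epsilon.$$

**Proof.** As $d\to\infty$ and $\eta\to0$, the value $\bar\rho_H$ in (8) tends to $\rho_H$. Fix $d$ and $\eta$ with $\bar\rho_H\le\rho_H+\epsilon$, and use the instance of Section 4.3, with $m$ and $L$ chosen below. By Proposition 7(b), the second inequality holds for every $x$.

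Suppose that a formulation of size $s$ satisfies $w^x\cdot r\le1-\epsilon$ for all $x$. By Farkas' lemma, each function $1-\epsilon-w^x\cdot r$ agrees on the formulation with a nonnegative combination of the $s$ slacks and the constant one. Evaluating these identities at fixed lifts of the points $(\phi^y,r^y)$ gives
$$\operatorname{rank}_+\big[1-\epsilon-a(x\circ y)^H\big]\le s+1.\tag{9}$$

To remove the power $H$, draw $H$ independent uniform tests, and let $Z$ count those that are not unanimous under $x\circ y$. Writing $a=a(x\circ y)$, we have
$$\mathbb E\max\{Z-1,0\}=H(1-a)-1+a^H.\tag{10}$$
For a fixed sequence of tests, $\max\{Z-1,0\}$ depends on at most $dH$ blocks of $x$. As a matrix, it is nonnegative and has at most $|Y|^{dH}$ distinct rows. The matrix (10) therefore has nonnegative rank at most $(\Delta m|Y|^d)^H$.

The matrices in (9) and (10) sum to $H(1-\epsilon/H-a)$. Proposition 6, with $\delta=\epsilon/H$, now yields
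$$s+1+(\Delta m|Y|^d)^H\ \ge\ 2^{\,c_0L(\gamma m-8du)},\tag{11}$$
provided that $m$ is large and $L\ge C_0\log_2k$.

It remains to choose $m$ and $L$. The tree has at most $2(dm|Y|)^H$ nodes, and there are at most $(\Delta m|Y|^dd^q)^{d^H}$ resources. We have $|Y|=2^{uL}$, and the condition on $L$ gives $m\le2^L$. Hence, for a constant $C_1$ depending only on $H$ and $\epsilon$, the total number of nodes and resources is at most $2^{C_1L}$, as is the term $1+(\Delta m|Y|^d)^H$.

Let $m$ be the largest power of two with $(dm)^H\le\sigma$, and let $L=\lfloor(\log_2\nu)/C_1\rfloor$. Then $m>\sigma^{1/H}/(2d)$ and $k\le u\sigma$. If $C$ is large enough, the provisos of (11) hold, and
$$s\ \ge\ 2^{\,c_0L(\gamma m-8du)}-2^{C_1L}\ \ge\ 2^{\,c_0\gamma Lm/2}\ \ge\ \nu^{c\sigma^{1/H}},$$
where $c=c_0\gamma/(8dC_1)$. $\square$

Let $s^*(\alpha,\sigma,\nu)$ be the least number $s$ such that every instance with $\sigma(T)\le\sigma$ and at most $\nu$ nodes and resources has an $\alpha$-accurate formulation of size at most $s$.

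**Proposition 9. (Main Result)** Fix $\alpha\ge1$, and let $H$ satisfy $\alpha_{H-1}\le\alpha<\alpha_H$. There are constants $c,C>0$, depending only on $\alpha$, such that
$$\nu^{\,c\,\sigma^{1/H}}\ \le\ s^*(\alpha,\sigma,\nu)\ \le\ \nu^{\,C\sigma^{1/H}}\qquad\text{whenever }\sigma\ge C\text{ and }\nu\ge\sigma^C.$$
The same bounds hold if only Bernoulli trees are admitted, or if accuracy is defined by (4) in place of (3).

**Proof.** The upper bound is Proposition 4. For the lower bound, since $\alpha<1/\rho_H$, we can choose $\epsilon$ with $\alpha(\rho_H+\epsilon)\le1-\epsilon$. Every formulation covered by Proposition 8 then violates (4), and hence (3). $\square$

The construction also limits the relaxation LP($\Omega$) that SDG solve at the root of their search, before range reduction.

**Corollary 1.** In the setting of Proposition 8, append to LP($\Omega$) any formulation that includes the constraints (1) and has size less than $\nu^{c\sigma^{1/H}}$. Then some instance of Problem DTO on this tree has unmitigated risk one and optimal risk at least $1-\rho_H-\epsilon$, while the strengthened relaxation has value less than $2\epsilon$. This holds for any number of tangential supports.

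**Proof.** Use no fixed costs, no event-related resources, unit resource supplies, a nonbinding budget, and probability $1/2$ at every event. Every leaf then has $\pi_j=\pi=(dm)^{-H}$. Take $w$ from Proposition 8, and put $b_{j0}=1$ and $b_{jn}=(1-\epsilon)w_{jn}/\pi$. By Proposition 7(a), $\sum_nb_{jn}=1-\epsilon$, so the implied loss bounds are $[\epsilon,1]$. By (2), the risk on $X$ is $1-(1-\epsilon)w\cdot r\ge1-\rho_H-\epsilon$.

Now take a point of the formulation with $w\cdot r>1-\epsilon$. In the notation of SDG, set
$$\theta_j=\pi l_j,\qquad\psi_j=\pi\Big(\phi_j-\sum_nb_{jn}r_{jn}\Big),$$
and give all logarithmic variables their exact values, which satisfy every outer approximation. The remaining constraints, (11b) of SDG, are $\psi_j\ge\pi\epsilon\phi_j$ and $\psi_j\ge\theta_j-\pi(1-\phi_j)$. The first follows from $r_{jn}\le\phi_j$, and the second holds with equality. The objective value is $\sum_j\psi_j=1-(1-\epsilon)w\cdot r<2\epsilon$. $\square$

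Since $\rho_H\to0$, every polynomial-size, objective-independent strengthening has instances on which it reports that almost all of the risk can be removed, although almost none can.

## 5 Summary and Conclusions

The decision variables of SDG have a compact convex hull, but this property is lost, even approximately, once resources are attached. On Bernoulli trees with $h$ events per path, the original linking inequalities have worst-case factor $2^h$, and the subtree inequalities lower it to asymptotically $h/4$. A fixed factor $\alpha\in[\alpha_{H-1},\alpha_H)$ requires $\nu^{\Theta(\sigma^{1/H})}$ objective-independent inequalities in the range of Proposition 9. Flattening the tree to $H$ layers of events and then imposing the subtree inequalities is thus optimal, up to a constant factor in the exponent.

These are asymptotic worst-case results. The hard instances have many resources and large constants, so they do not conflict with the computational experience of SDG on small trees. Three cases are left open here: trees whose size $\nu$ is close to $\sigma$, factors $\alpha$ that grow with $\sigma$, and semidefinite formulations. For the last, the recent semidefinite lower bounds for constraint satisfaction in arXiv:2612.35578 may provide a starting point.
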